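# THE NUMBER OF REPLICATES NEEDED TO FIT A GAUSSIAN LINEAR MODEL WITH UNKNOWN COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ data sets whose means are linear in the same $n$ parameters. Each consists of $m$ independent replicates of a normal vector with $r$ components, and each has its own unknown covariance matrix. With known covariances, generalized least squares has weighted mean square error $n$. For $m\ge r+3$ we construct an estimator that does not use the covariances and has error at most $C_r n$, for every design and all covariances. For $m=r+2$ we obtain $C_r n\log^4(2N)$. Both estimators are defined by unconstrained convex minimization problems. For $m\le r+1$ there are designs on which every estimator has infinite worst-case error. Thus for scalar measurements the threshold is three replicates. With three replicates, the error of extended least squares can be exponential in $N$.

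**Key words.** Extended least squares, multiple data sets, replication, unknown covariances, minimax risk

**AMS subject classifications.** 62J05, 62C20, 62H12

## 1. Introduction

**1.1. Background.** Measurements of unequal precision should be weighted, and the weights usually have to be estimated. Bell, Burke and Schumitzky [2] do this for multiple data sets by fitting the mean parameters together with one variance per data set. Bell and Schumitzky [3] treat more general variance models, and ask how to proceed when each measurement is a vector with correlated components. We address that question for linear means, with no model for the covariances. We determine how many replicates are needed to compete, on every design, with the correct weights.

*Assumption 1.1.* The matrices $A_1,\dots,A_N\in\mathbf R^{r\times n}$ are known and $\sum_jA_j^TA_j$ is nonsingular. The vectors $y_{ji}$, for $j\le N$ and $i\le m$, are independent and normal with mean $A_j\bar x$ and covariance $V_j$. The vector $\bar x\in\mathbf R^n$ and the positive definite matrices $V_j$ are unknown and unrestricted. The *risk* of an estimator $\hat x$ is $E[D(\hat x)]$, where
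$$D(x)=m\sum_{j=1}^N(x-\bar x)^TA_j^TV_j^{-1}A_j(x-\bar x).$$

*Remark 1.1.* If the $V_j$ are known, generalized least squares is minimax and has risk $n$. The worst-case risk of every estimator is therefore at least $n$.

**1.2. Results.** Under Assumption 1.1 we prove the following, where $C_r$ depends only on $r$.

| Replicates | Risk | Theorem |
|---|---|---|
| $m\ge r+3$ | at most $C_rn$, for all $A_j$, $V_j$, $\bar x$ | 4.1 |
| $m=r+2$ | at most $C_rn\log^4(2N)$, for all $A_j$, $V_j$, $\bar x$ | 4.2 |
| $m\le r+1$ | unbounded for every estimator, on a design with $N=2n$ | 4.3 |

The upper bounds need no condition on leverages, on ratios of variances, or on $n/N$. In particular, a single data set may carry almost all the information about a parameter. Such a data set must be trusted, although among many imprecise data sets some will appear precise by accident. This conflict is the main difficulty, and Section 2 shows that two standard estimators do not resolve it.

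**1.3. Earlier work.** Combining means of unknown precision is the subject of Neyman and Scott [16] and Graybill and Deal [9]. Regression with few replicates is studied by Fuller and Rao [8], Carroll and Cline [4], and Chen and Shao [5]. Those three papers give limit theorems in fixed dimension, under regularity conditions on the design and variances.

Finite-sample results for arbitrary variances are known when $m=r=1$. See [13, 7] for a common mean, and Compton and Schramm [6] for regression with well-conditioned sub-Gaussian random covariates. There, not knowing the variances can cost a power of $N$. We know of no earlier bound of order $n$, with a fixed number of replicates, that holds for every design and all variances.

We borrow several ideas. Confidence regions formed from independent symmetric estimates appear in Hartigan [10] and in Kuchibhotla, Balakrishnan and Wasserman [12]. Selecting an estimate that is close to most of the others comes from [15, 11]. Leave-one-out bounds for truncated prediction with arbitrary designs appear in [14]. The trace inequality in Lemma 3.1 is standard; see [1].

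**1.4. Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert v\rvert$, $\lVert M\rVert$ | Euclidean norm and operator norm |
| $\lvert v\rvert_M$ | $(v^TM^{-1}v)^{1/2}$ |
| $Y_j$ | The average of $y_{j1},\dots,y_{jm}$ |
| $U_j(p)$ | $m^{-1}\sum_i(y_{ji}-p)(y_{ji}-p)^T$ |
| $W_j$ | $U_j(Y_j)$, so that $U_j(p)=W_j+(Y_j-p)(Y_j-p)^T$ |
| $f_j(p)$ | $(1+\lvert p-Y_j\rvert_{W_j}^2)^{1/2}=(\det U_j(p)/\det W_j)^{1/2}$ |
| $\nu$ | $m-r$ |
| $\Lambda$ | $1$ if $\nu\ge3$, and $\log(2N)$ if $\nu=2$ |
| $C$, $c$ | Positive constants that depend only on $r$ and may change between occurrences |

## 2. Examples

**2.1. Multiple data sets.** Exact replication is not always needed. Suppose that, as in [2] and [3, §2.1], each data set has independent scalar errors with one unknown variance. Suppose also that its errors are normal and its mean is linear, with a design matrix of rank $d$ and at least $4d$ rows.

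An orthogonal transformation gives $d$ observations that carry the mean and at least $3d$ that have mean zero. Attach three of the latter to each of the former. A second orthogonal transformation turns each quadruple into four replicates. The information matrix is unchanged, so Theorem 4.1 with $r=1$ bounds the risk by a universal constant times $n$.

**2.2. Model-dependent variances.** The $V_j$ may depend on the means in any way. Theorems 4.1 and 4.2 apply without this dependence being specified.

*Counter Example 2.3.* Weighting by inverse sample variances is known to behave badly with few replicates [4]. Take $r=n=1$, $m=4$, $A_j=1$ and $V_j=4$, so that the $W_j$ are independent $\chi^2_3$ variables. Given the $W_j$, the weighted mean has risk
$$N\sum_j W_j^{-2}\Big/\Big(\sum_j W_j^{-1}\Big)^2 .$$
With probability tending to one, $\sum_jW_j^{-1}\le2N$. With probability at least $c$, some $W_j$ is below $N^{-2/3}$. The risk is therefore at least $cN^{1/3}$ for large $N$, while Theorem 4.1 gives a constant.

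*Counter Example 2.4.* Once the covariances are eliminated, extended least squares minimizes $\prod_j\det U_j(A_jx)$. We show that its global minimizer can have exponentially large risk.

Take $r=n=1$, $m=3$, $A_j=1$ and $\bar x=0$. Let $V_j=3$ for $j<N$ and $V_N=3/b^2$, with $b$ chosen below. There are a unit vector $e$ and independent standard normal vectors $\zeta_j\in\mathbf R^3$ such that
$$U_j(x)=|\zeta_j-xe|^2\quad(j<N),\qquad U_N(x)=|\zeta_N/b-xe|^2 .$$
For $j<N$ and $0<u=p/|\zeta_j|\le1/2$, averaging over the direction of $\zeta_j$ gives
$$E\Big[\frac{U_j(0)}{U_j(p)}\,\Big|\,|\zeta_j|\Big]=\frac1{2u}\log\frac{1+u}{1-u}\ge1+\frac{u^2}3 .$$
Since $P(|\zeta_j|<2p)=O(p^3)$, we can fix $p\in(0,1)$ so that
$$X_j=\mathbf 1\{|\zeta_j|\ge2p\}\,U_j(0)/U_j(p)$$
has mean $\alpha>1$. The product $X=\prod_{j<N}X_j$ is at most $4^N$. Hence $\alpha^{N-1}\le1+\int_1^{4^N}P(X\ge t)\,dt$, and for large $N$ some $t$ satisfies $tP(X\ge t)\ge c\alpha^N/N$. Put $b^2=t/37$, which exceeds one for large $N$.

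With a fixed positive probability, $\zeta_N$ has length at most two and distance at least one from the line through $e$. Then $U_N(p)\le9$, and $U_N(x)\ge b^{-2}$ for all $x$. If also $X\ge t$, then for $|x|\le p/N$,
$$\prod_{j\le N}\frac{U_j(x)}{U_j(p)}\ge\Big(1-\frac1{2N}\Big)^{2N}\frac t{9b^2}\ge\frac{37}{36}.$$
On this event every minimizer has $D\ge b^2p^2/N^2$. The risk is at least $c\alpha^N/N^3$, while Theorem 4.2 gives $C\log^4(2N)$.

## 3. Algorithm

Extended least squares minimizes the product of the $f_j(A_jx)$. Their sum is convex, and we use it to predict the mean of each data set from the others. When these predictions agree closely, they largely take the place of that data set's own average.

> *Step 0:* If $m>r+3$, replace each data set by the averages of $r+3$ disjoint groups of $\lfloor m/(r+3)\rfloor$ replicates. Give the indices $j$ independent labels, uniform on $[0,1)$. For a *level* $k\ge1$, cut $[0,1)$ into $2k$ equal intervals. Keep the first $k$ if $k$ is odd and the last $k$ if $k$ is even. The indices with labels in a kept interval form a *block*.
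>
> *Step 1:* For a set $B$ of indices put $F_B(x)=\sum_{i\in B}f_i(A_ix)$. For each $j\le N$, the *prediction* $\pi_j(B)$ is the value of $A_jx$ at the minimizers of $F_{B\setminus\{j\}}$. If this value is not unique, the prediction is *missing* and is assigned length $\infty$. The blocks of level $k$ give $k$ predictions for each $j$. At levels $k\ge N$, declare all of them missing.
>
> *Step 2:* Among the nonmissing predictions for $j$ at level $k$, choose the center $q=q_{jk}$ that minimizes the radius $R=R_{jk}$ needed for $\{p:|p-q|_{U_j(q)}\le R\}$ to contain at least $3k/4$ predictions. Break ties by block order, and put $R_{jk}=\infty$ if too few predictions exist. Call $j$ *resolved at level $k$* if $R_{jk}\le1/2$.
>
> *Step 3a* ($m=r+3$): Use the levels $1,\dots,N$. Let $\hat x$ minimize $\sum_{j,k}\ell_{jk}(A_jx)$, where
> $$\ell_{jk}(p)=\begin{cases}k\,\big(|p-q_{jk}|_{U_j(q_{jk})}-R_{jk}\big)_+^2&\text{if $j$ is resolved at level $k$,}\\ k^{-3}\,|p-Y_j|_{W_j}^{5/2}&\text{otherwise.}\end{cases}$$
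>
> *Step 3b* ($m=r+2$): Use only the level $k=\lceil70\log(2N)\rceil$. If $j$ is resolved, put $q_j=q_{jk}$, $P_j=U_j(q_j)^{-1}$ and $\gamma_j=1/N$. Otherwise put $q_j=0$, $P_j=0$ and $\gamma_j=1$. Let $\hat x$ minimize
> $$\sum_j\Big[(A_jx-q_j)^TP_j(A_jx-q_j)+\gamma_j|A_jx-Y_j|^2_{W_j}\Big].\tag{3.1}$$

*Remark 3.1.* The algorithm solves $O(N^2)$ unconstrained convex problems in $n$ variables, and we analyze their exact solutions. The final objective is strictly convex and coercive. In Step 3b it is a linear least-squares objective.

Step 0 changes $D$ by at most a factor of two, so for the upper bounds we assume $\nu\in\{2,3\}$. The algorithm commutes with translations of $x$ and with invertible linear changes of coordinates within each data set. We may therefore use the *standard form* $\bar x=0$, $V_j=mI$, in which $D(x)=\sum_j|A_jx|^2$. Put
$$U_j=U_j(0),\qquad T_j=|Y_j|_{W_j},\qquad\rho_j=1+\|U_j\|,$$
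$$\omega_j=\|W_j^{-1}\|^{1/2},\qquad\Omega_j=(1+\|U_j^{-1}\|)^{1/2}.$$

We record some facts about normal samples. The vector $Y_j$ is standard normal and independent of $W_j$, and $\rho_j$ has an exponential tail. A diagonal entry of $W_j^{-1}$ is the reciprocal of a $\chi^2_\nu$ variable. For fixed $p$, a diagonal entry of $U_j(p)^{-1}$ is, conditionally on the other components, the reciprocal of a possibly noncentral $\chi^2_{\nu+1}$ variable. Hence
$$P(\omega_j>\lambda)\le C\lambda^{-\nu},\qquad\sup_pE\|U_j(p)^{-1}\|^{5/4}\le C.\tag{3.2}$$

The vector $\beta=U_j^{-1/2}Y_j$ is independent of $U_j$ and is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbf R^m$. Put $g_j=U_j^{-1/2}\beta/|\beta|$. Then $T_j^2=|\beta|^2/(1-|\beta|^2)$ is independent of $(U_j,g_j)$ and is a ratio $\chi^2_r/\chi^2_\nu$ of independent variables. Also $|g_j^TY_j|\le1$ and
$$W_j^{-1}=U_j^{-1}+T_j^2g_jg_j^T,\qquad W_j^{-1}Y_j=T_j(1+T_j^2)^{1/2}g_j,\qquad g_jg_j^T\preceq U_j^{-1}.\tag{3.3}$$

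Finally, $|Y_j-p|_{U_j(p)}\le1$ for all $p$. If $d=|p'-p|_{U_j(p)}\le1$, the triangle inequality in $\mathbf R^m$ gives
$$(1-d)^2U_j(p)\preceq U_j(p')\preceq(1+d)^2U_j(p).\tag{3.4}$$

The analysis of Step 1 uses the dimension $n$ only through the next lemma.

**LEMMA 3.1.** *Let $X$ be a real square matrix with rank at most $n$, diagonal entries in $[0,1]$, and trace $\tau$. If $\sum_{i\ne j}\min(1,X_{ij}^2)\le L\tau$ with $L\ge1$, then $\tau\le12Ln$.*

*Proof.* Select each index independently with probability $\delta=1/(2L)$. Delete each selected $j$ for which some selected $i\ne j$ has $|X_{ij}|>1$. There are at most $L\tau$ such pairs before selection. The remaining principal submatrix $X'$ therefore satisfies
$$E\operatorname{tr}X'\ge\delta\tau-\delta^2L\tau=\delta\tau/2,\qquad E\|X'\|_F^2\le\delta\tau+\delta^2L\tau=3\delta\tau/2 .$$
Since its rank is at most $n$, we have $(\operatorname{tr}X')^2\le n\|X'\|_F^2$. Taking expectations gives $\delta\tau\le6n$. □

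**THEOREM 3.2.** *Suppose Assumption 1.1 holds in standard form with $\nu\in\{2,3\}$. For every fixed set $B$ of indices,*
$$E\sum_{j\in B}\min(1,|\pi_j(B)|^2)\le C\Lambda n .$$

*Proof.* Let $x^*$ minimize $F_B$, and write $p_j=A_jx^*$ and $\pi_j=\pi_j(B)$. The function $f_j$ is convex and $\omega_j$-Lipschitz, and its Hessian is at least $W_j^{-1}/f_j^3$.

Let $\mathcal P_j(\lambda)$ be the set of vectors $A_jx$ such that $x$ minimizes $F_{B\setminus\{j\}}(x)+\xi^TA_jx$ for some $|\xi|\le\lambda$. Put
$$\Delta_j(\lambda)=\min\big(1,\operatorname{diam}\mathcal P_j(\lambda)\big).$$
These objects do not depend on data set $j$. They are semialgebraic in the other data, so measurability is automatic. The set $\mathcal P_j(\lambda)$ contains $\pi_j$, or contains a line if $\pi_j$ is missing. Taking $\xi=\nabla f_j(p_j)$ shows that it contains $p_j$ whenever $\omega_j\le\lambda$.

Let $E_j$ denote expectation over data set $j$ alone. Call $j$ *near* if $\mathcal P_j(1)$ meets the closed ball of radius $a$ about zero, where $a$ is a constant that we now choose.

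*(i) Indices that are not near.* On the event that $I\preceq W_j\preceq4I$ and $|Y_j|\le1$, such an index has $|p_j|>a$, and hence $f_j(p_j)\ge(a-1)/2$. This event has positive probability, and $Ef_j(0)<\infty$. Fix $a$, depending only on $r$, so large that every index that is not near satisfies
$$E_j[f_j(p_j)-f_j(0)]\ge1.\tag{3.5}$$

*(ii) The total movement of the near indices.* We claim that for $\lambda\ge1$,
$$E\sum_{j\text{ near}}\Delta_j(\lambda)\le C\min(\lambda n,N).\tag{3.6}$$
Let $\mathcal G_j$ be the event that $I/16\preceq W_j\preceq I/4$ and $|Y_j|\le1$. Let $J$ be the set of near indices for which $\mathcal G_j$ occurs. The event $\mathcal G_j$ has a fixed positive probability and is independent of the sets $\mathcal P_j(\cdot)$. So it suffices to prove $\sum_{j\in J}\Delta_j(\lambda)\le C\lambda n$ for every outcome.

For $j\in J$, take $p\in\mathcal P_j(1)$ with $|p|\le a$. Adding the optimality inequalities for $x^*$ and for the minimizer that produces $p$ gives $f_j(p_j)\le f_j(p)+|p_j-p|$. Since $f_j(p_j)\ge2|p_j-Y_j|$, this implies $|p_j|\le C$. The Hessian bound and convexity now give
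$$f_j(p_j+v)-f_j(p_j)-\nabla f_j(p_j)^Tv\ge c\min(1,|v|^2).\tag{3.7}$$
For $j\notin J$ the left side is nonnegative. Because $\nabla F_B(x^*)=0$, summation gives
$$F_B(x^*+h)-F_B(x^*)\ge c\sum_{i\in J}\min(1,|A_ih|^2).\tag{3.8}$$

Consider $j\in J$ with $d_j=\Delta_j(\lambda)/3>0$. Some minimizer $x^*+h_j$ in the definition of $\mathcal P_j(\lambda)$ has $|A_jh_j|\ge d_j$. Its optimality and $\omega_j\le4$ give
$$F_B(x^*+h_j)-F_B(x^*)\le(\lambda+4)|A_jh_j| .$$
By convexity this remains true when $h_j$ is shortened, so we may assume $|A_jh_j|=d_j$.

On these indices define $X_{ij}=(A_ih_i)^TA_ih_j/d_i$. This matrix has rank at most $n$ and diagonal entries $d_j$, and $|X_{ij}|\le|A_ih_j|$. By (3.8), $\sum_i\min(1,X_{ij}^2)\le C\lambda d_j$. Lemma 3.1 gives $\sum_jd_j\le C\lambda n$, which proves (3.6).

*(iii) A single near index.* We claim that a near index satisfies
$$E_j[f_j(p_j)-f_j(0)]\ge c\min(1,|\pi_j|^2)-C\sum_{l\ge0}2^{l(1-\nu)}\Delta_j(2^l).\tag{3.9}$$
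If $\Delta_j(1)=1$, this follows from $f_j\ge0$ and $Ef_j(0)\le C$.

Otherwise $\pi_j$ is not missing and $|\pi_j|\le a+1$. By symmetry, $E\nabla f_j(0)=0$. On $\mathcal G_j$, inequality (3.7) also holds with $0$ in place of $p_j$. Therefore
$$E_j[f_j(\pi_j)-f_j(0)]\ge c\min(1,|\pi_j|^2).$$
The function $f_j$ is $\omega_j$-Lipschitz and is smallest at $Y_j$, so
$$f_j(\pi_j)-f_j(p_j)\le\omega_j\min(|\pi_j-p_j|,|\pi_j-Y_j|)\le\omega_j\,(a+2+|Y_j|)\,\Delta_j(\omega_j).$$
Split the range of $\omega_j$ at the powers of two, and use (3.2) and the independence of $Y_j$ and $\omega_j$. This proves (3.9).

By the choice of $x^*$, we have $\sum_{j\in B}[f_j(p_j)-f_j(0)]\le0$. Combining this with (3.5), (3.6) and (3.9) gives
$$E\sum_{j\in B}\min(1,|\pi_j|^2)\le C\sum_{l\ge0}2^{l(1-\nu)}\min(2^ln,N)\le C\Lambda n.\qquad\square$$

Theorem 3.2 does not limit the size of the large prediction errors. Step 2 detects them by symmetry. Define
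$$\mu_{jk}^2=\frac1k\sum_B\min(1,|\pi_j(B)|^2),\qquad\varepsilon_{jk}=\min(1,16\,\Omega_j\mu_{jk}),$$
where the sum is over the blocks of level $k$. Let $\mathcal E_{jk}$ be the event that some half-space $\{p:w^Tp>0\}$ contains at least $3k/4$ of these predictions. Neither $\mu_{jk}$ nor $\mathcal E_{jk}$ depends on data set $j$.

**LEMMA 3.3.** *Under the hypotheses of Theorem 3.2, the following hold, with $q=q_{jk}$.*

(a) $E\sum_{j=1}^N\mu_{jk}^2\le Ck\Lambda n$.

(b) *If $Z\ge0$ is unchanged when all measurements in any one block of level $k$ change sign, then $E[Z\mathbf 1_{\mathcal E_{jk}}]\le Ce^{-k/10}E[Z]$.*

(c) *If $j$ is not resolved at level $k$, then $\varepsilon_{jk}=1$. If it is, then $R_{jk}\le\varepsilon_{jk}/2$ and $|q|_{U_j(q)}\le(1+T_j)\varepsilon_{jk}$.*

(d) *If $j$ is resolved at level $k$ and $\mathcal E_{jk}$ does not occur, then $|q|_{U_j(q)}\le R_{jk}$ and $\frac14U_j^{-1}\preceq U_j(q)^{-1}\preceq\frac94U_j^{-1}$.*

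*Proof.* (a) This is trivial for $k\ge N$. Otherwise, the event $j\in B$ has probability $1/(2k)$ and is independent of $\pi_j(B)$. The expected sum over all $j$ is thus $2k$ times the expected sum over $j\in B$. Apply Theorem 3.2 given the labels.

(b) Given the labels, multiply the measurements in each block by an independent random sign. This preserves $Z$ and the distribution of the data, and it multiplies each prediction by the sign of its block.

As $w$ varies, the numbers $w^T\pi_j(B)$ have at most $(2k+1)^r$ sign patterns, since this bounds the number of faces of an arrangement of $k$ hyperplanes in $\mathbf R^r$. For each pattern, Hoeffding's inequality bounds the probability of at least $3k/4$ positive signs by $e^{-k/8}$. Finally, $(2k+1)^re^{-k/8}\le Ce^{-k/10}$.

(c) Suppose first that $\varepsilon=\varepsilon_{jk}<1$. Then $2\mu_{jk}<1$, and by Markov's inequality at least $3k/4$ predictions satisfy $|\pi|\le2\mu_{jk}$. These satisfy $|\pi|_{U_j}\le\varepsilon/8$. Using one of them as the center and applying (3.4) gives $R_{jk}\le\varepsilon/2$, so $j$ is resolved.

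Some such $\pi$ also lies in the chosen ellipsoid. Two applications of (3.4) give $|\pi|_{U_j(q)}\le\frac32\cdot\frac87|\pi|_{U_j}\le\varepsilon/4$, and hence $|q|_{U_j(q)}\le\varepsilon$.

If $\varepsilon=1$ and $j$ is resolved, then $R_{jk}\le1/2$ and $|q|_{U_j(q)}\le|Y_j|_{W_j}+|Y_j-q|_{U_j(q)}\le T_j+1$.

(d) A compact ellipsoid that omits zero lies in a half-space $\{p:w^Tp>0\}$. So the chosen ellipsoid contains zero, and (3.4) applies with $d\le1/2$. □

## 4. Statistics

**THEOREM 4.1.** *Suppose Assumption 1.1 holds with $m\ge r+3$. The estimator of Step 3a is unbiased and satisfies $E[D(\hat x)]\le Cn$.*

*Proof.* Use the standard form with $\nu=3$, and put $\ell_j=\sum_k\ell_{jk}$. We show that the objective is small at the true value and that it nearly dominates $D$.

By Lemma 3.3(c) and (d),
$$\ell_{jk}(0)\le\big[k(1+T_j)^2\mathbf 1_{\mathcal E_{jk}}+k^{-3}T_j^{5/2}\big]\cdot256\,\Omega_j^2\mu_{jk}^2 .$$
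The variables $T_j$, $\Omega_j$ and $(\mu_{jk},\mathbf 1_{\mathcal E_{jk}})$ are independent. We have $E\Omega_j^2\le C$ by (3.2), and $ET_j^{5/2}\le C$ because $\nu=3$. Lemma 3.3(a), and (b) with $Z=\mu_{jk}^2$, give
$$E\sum_j\ell_j(0)\le C\sum_k(ke^{-k/10}+k^{-3})\,kn\le Cn.\tag{4.1}$$

Fix $j$. Let $\kappa$ be the first level $k\ge\min(N,\rho_j)$ at which $\mathcal E_{jk}$ does not occur. Then $\kappa\le N$, because $\mathcal E_{jN}$ is empty. We claim that for all $p\in\mathbf R^r$,
$$|p|^2\le8\ell_j(p)+8\rho_j^5\kappa^{12}\varepsilon_{j\kappa}^2.\tag{4.2}$$

Suppose $j$ is resolved at level $\kappa$, with center $q$ and radius $R$. Then $\kappa<N$, so $\kappa\ge\rho_j$. By Lemma 3.3(c) and (d),
$$|p|^2\le4\rho_j|p|^2_{U_j(q)}\le4\rho_j\big[(|p-q|_{U_j(q)}-R)_++2R\big]^2\le8\ell_{j\kappa}(p)+8\rho_j\varepsilon_{j\kappa}^2 .$$

Suppose instead that $j$ is not resolved at level $\kappa$, so that $\varepsilon_{j\kappa}=1$. With $s=|p-Y_j|_{W_j}$ we have $|p|^2\le2\rho_j+2\rho_js^2$. Considering separately the cases $s^{1/2}\ge\rho_j\kappa^3$ and $s^{1/2}<\rho_j\kappa^3$ gives
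$$\rho_js^2\le\kappa^{-3}s^{5/2}+\rho_j^5\kappa^{12}.$$
This proves (4.2).

We next bound the mean of the last term in (4.2). If $\kappa=k$, then either $\rho_j>k-1$, or $k\ge2$ and $\mathcal E_{j,k-1}$ occurs. Hölder's inequality and (3.2) give
$$E[\rho_j^5\Omega_j^2\mathbf 1\{\rho_j>k-1\}]\le Ce^{-ck}.$$
Levels $k-1$ and $k$ use disjoint data sets, so Lemma 3.3(b) applies at level $k-1$ with $Z=\mu_{jk}^2$. Since $(\rho_j,\Omega_j)$ is independent of the predictions for $j$,
$$E[\rho_j^5\kappa^{12}\varepsilon_{j\kappa}^2]\le C\sum_kk^{12}e^{-ck}E\mu_{jk}^2 .$$
By Lemma 3.3(a), the sum of these bounds over $j$ is at most $Cn$.

Apply (4.2) with $p=A_j\hat x$ and sum over $j$. Since $\sum_j\ell_j(A_j\hat x)\le\sum_j\ell_j(0)$, the risk bound follows from (4.1). Changing the sign of all measurements changes the sign of $\hat x$, so $\hat x$ is unbiased. □

When $\nu=2$, even $ET_j^2$ is infinite, and the preceding comparison fails. We use instead the fact that the effect of one very large weight on a least-squares solution saturates.

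**THEOREM 4.2.** *Suppose Assumption 1.1 holds with $m=r+2$. The estimator of Step 3b is unbiased and satisfies $E[D(\hat x)]\le Cn\log^4(2N)$.*

*Proof.* Use the standard form. Put $\mathcal E=\bigcup_j\mathcal E_{jk}$, $\rho=\max_j\rho_j$ and $\Gamma_j=N^{-1}+\varepsilon_{jk}^2$. By Lemma 3.3(c), $\gamma_j\le\Gamma_j$. Define
$$H_j=P_j+\gamma_jW_j^{-1},\qquad M=\sum_jA_j^TH_jA_j,\qquad v_j=A_j^Tg_j,$$
$$M_j^0=A_j^TU_j^{-1}A_j+\sum_{i\ne j}A_i^TW_i^{-1}A_i,\qquad h_j=v_j^T(M_j^0)^{-1}v_j .$$
Then $N^{-1}W_j^{-1}\preceq H_j\preceq2W_j^{-1}$, and $h_j\le1$ by (3.3).

Let $E_j'$ denote expectation over $T_j$, with the labels, the other data sets, $U_j$ and $g_j$ held fixed. It holds $\rho$, $\Gamma_j$ and $h_j$ fixed. The variable $T_j^{-2}$ is a ratio $\chi_2^2/\chi_r^2$, so its density is at most $r/2$.

*(i) The complement of $\mathcal E$.* Put $M_j=M-\gamma_jT_j^2v_jv_j^T$. By (3.3), this replaces $H_j$ by $P_j+\gamma_jU_j^{-1}$. Outside $\mathcal E$, Lemma 3.3(d) gives
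$$N^{-1}M_j^0\preceq M_j\preceq4M_j^0,\qquad D(x)\le4\rho\,x^TM_jx\le4\rho\,x^TMx.\tag{4.3}$$
Call $j$ *extreme* if $T_j^2>N^3$, and let $K$ be the number of extreme indices. Write
$$\hat x=x'+\sum_{j\text{ extreme}}x_j',\qquad x_j'=\gamma_jM^{-1}A_j^TW_j^{-1}Y_j .$$
The vector $x'$ minimizes (3.1) when the extreme $Y_j$ are replaced by zero and everything else is retained. So $x'^TMx'$ is at most the value of that objective at zero. By Lemma 3.3(c) and (d),
$$D(x')\le4\rho\sum_j\Gamma_j\big(1+T_j^2\mathbf 1\{T_j^2\le N^3\}\big).\tag{4.4}$$
The last factor has mean at most $C\log(2N)$ under $E_j'$.

Now let $j$ be extreme. We may assume $h_j>0$, since otherwise $x_j'=0$. The number $s=v_j^TM_j^{-1}v_j$ lies in $[h_j/4,Nh_j]$. By (3.3) and the Sherman–Morrison formula,
$$x_j'^TM_jx_j'=\frac{\gamma_j^2T_j^2(1+T_j^2)s}{(1+\gamma_jT_j^2s)^2}\le2\phi_j\Big(\frac1{\Gamma_jT_j^2}\Big),\qquad\phi_j(y)=\max_{h_j/4\le t\le Nh_j}\frac t{(y+t)^2}.$$
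Since $\phi_j(y)\le\min(4/h_j,\,1/y,\,Nh_j/y^2)$, its integral over $(0,\infty)$ is at most $C\log(2N)$. Therefore
$$E_j'\,\phi_j\big(1/(\Gamma_jT_j^2)\big)\le C\,\Gamma_j\log(2N).\tag{4.5}$$

Let $K_j\le K$ count the extreme indices other than $j$. It is held fixed by $E_j'$. The Cauchy–Schwarz inequality gives
$$D\Big(\sum_{j\text{ extreme}}x_j'\Big)\le\sum_{j\text{ extreme}}(1+K_j)D(x_j').$$
Together with (4.3)–(4.5), this yields
$$E[D(\hat x)\mathbf 1_{\mathcal E^c}]\le C\log(2N)\,E\Big[\rho(1+K)\sum_j\Gamma_j\Big].$$

We have $\sum_j\Gamma_j\le2N$ and $E(\rho-C\log(2N))_+\le C/N$. Also $K$ is independent of $\rho$ and has mean at most $C/N^2$, so $E[\rho K]\le C/N$. Lemma 3.3(a) and (3.2) give $E\sum_j\Gamma_j\le Cn\log^2(2N)$. Hence
$$E[D(\hat x)\mathbf 1_{\mathcal E^c}]\le Cn\log^4(2N).$$

*(ii) The event $\mathcal E$.* We bound $D(\hat x)$ by a variable to which Lemma 3.3(b) applies. Write $\hat x=\sum_jx_j$, where
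$$x_j=M^{-1}A_j^T(P_jq_j+\gamma_jW_j^{-1}Y_j).$$
We always have $\gamma_iW_i^{-1}\succeq I/(N\rho)$, $M\succeq M_j^0/N$ and $M\succeq A_j^TP_jA_j$. With (3.3), these give
$$D(x_j)\le2N\rho\big[q_j^TP_jq_j+Nh_j(1+T_j^2)^2\big].$$

There is a second bound when $h_j>0$. The vector $x_j$ minimizes (3.1) when $q_i$ and $Y_i$ are replaced by zero for all $i\ne j$. Evaluate that objective at
$$x^\circ=(g_j^TY_j)(M_j^0)^{-1}v_j/h_j .$$
We have $x^{\circ T}M_j^0x^\circ\le1/h_j$ and $g_j^T(A_jx^\circ-Y_j)=0$. By (3.3),
$$|A_jx^\circ-Y_j|^2_{W_j}=|A_jx^\circ-Y_j|^2_{U_j}\le4/h_j .$$
The term containing $P_j$ is at most $(|A_jx^\circ-Y_j|_{W_j}+1)^2$, and the terms with $i\ne j$ total at most $2/h_j$. The minimum is therefore at most $C/h_j$. Since $|Y_j|^2\le\rho$, it follows that $D(x_j)\le CN\rho/h_j$.

To combine the two bounds, put
$$G_j=\min\big(1/h_j,\;h_j(1+T_j^2)^2\big),\qquad\Psi_j=\sum_{\pi}\big(\|U_j(\pi)^{-1}\|+\|U_j(-\pi)^{-1}\|\big),$$
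where $\pi$ ranges over the nonmissing predictions for $j$, and $G_j=0$ if $h_j=0$. Writing $q_j=Y_j-(Y_j-q_j)$ shows that $q_j^TP_jq_j\le2+2\rho\Psi_j$. Hence
$$D(\hat x)\le N\sum_jD(x_j)\le Z,\qquad Z=CN^3\sum_j\rho\,(G_j+1+\rho\Psi_j).$$
The variable $Z$ is unchanged when a block changes sign.

From $P(1+T_j^2>t)\le C/t$ we obtain $E_j'G_j\le C$. The predictions for $j$ are independent of data set $j$, so (3.2) bounds the $L^{5/4}$ norm of $\Psi_j$ by $Ck$. Since $E\rho^{10}\le CN$, Hölder's inequality gives $E[Z]\le CkN^5$. Lemma 3.3(b) and the choice of $k$ now give
$$E[D(\hat x)\mathbf 1_{\mathcal E}]\le CkN^6e^{-k/10}\le C.$$
Unbiasedness follows by symmetry, as in Theorem 4.1. □

**THEOREM 4.3.** *Let $1\le m\le r+1$. For every $n$ there is a design satisfying Assumption 1.1, with $N=2n$, such that for every estimator $\hat x$ and every $b\ge n$,*
$$\sup_{\bar x,V_1,\dots,V_N}P\big(D(\hat x)\ge cb^2\big)\ge cn/b .$$
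*In particular, the worst-case risk is infinite.*

*Proof.* An estimator may ignore replicates, so it suffices to treat $m=r+1$. Let data sets $2i-1$ and $2i$ have mean $(x_i,0,\dots,0)^T$. We describe a prior for one such pair and write $x=x_i$.

In each data set let the last $r-1$ components be independent standard normal variables, and collect them in an $m\times(r-1)$ matrix $G$. Let the vector of first components be
$$x\mathbf 1+G\theta+\sigma\zeta\in\mathbf R^m,$$
where $\zeta$ is standard normal and independent of $G$. For fixed $\theta$ and $\sigma$, this agrees with Assumption 1.1, and $(V_j^{-1})_{11}=\sigma^{-2}$. Draw $\theta$ from $\mathcal N(0,t^2I)$, independently for the two data sets. A fair coin chooses between two hypotheses:

- $x$ is uniform on $[0,b]$ and $(\sigma_1,\sigma_2)=(1,b)$;
- $x$ is uniform on $[3b,4b]$ and $(\sigma_1,\sigma_2)=(b,1)$.

Given $G$, $x$ and $\sigma$, project the vector of first components onto the range of $G$ and onto its two-dimensional orthogonal complement. The projections are independent. As $t\to\infty$, the total variation distance from the law of the first to $\mathcal N(0,t^2GG^T)$ tends to zero, uniformly over the possible $x$ and $\sigma$. In suitable coordinates the second has law $\mathcal N((gx,0),\sigma^2I)$, where $g\le\sqrt m$ depends only on $G$.

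With probability at least $c$, both data sets have $g\ge1$. Given such matrices $G$, consider the region
$$\big([0,g_1b]\times[-1,1]\big)\times\big([3g_2b,4g_2b]\times[-1,1]\big)$$
for the two second projections. Its volume is at least $4b^2$. Under either hypothesis their joint density there is at least $cb^{-3}$. Indeed, the data set with $\sigma=b$ contributes at least $cb^{-2}$, and the other contributes at least $cb^{-1}$ after integration over $x$. For large $t$, the laws $Q_0,Q_1$ of the full data of the pair therefore satisfy $\int\min(dQ_0,dQ_1)\ge c/b$.

Use independent copies of this prior for the $n$ pairs. Each pair can then be generated so that, with probability $c/b$, its data are drawn without reference to its coin. This happens for at least one pair with probability at least $cn/b$, and then any guess of all the coins is wrong with probability at least $1/2$.

Guess coin $i$ according to whether $\hat x_i>2b$. A wrong guess implies $|\hat x_i-x_i|\ge b$, and hence $D(\hat x)\ge b^2$. This proves the probability bound under the prior, and so for the supremum. The worst-case risk is at least $cnb$ for every $b\ge n$. □

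*Remark 4.1.* The failure for $m\le r+1$ is not confined to rare events. Taking $b=n$ gives a loss of at least $cn^2$ with probability bounded away from zero.

## 5. Conclusion

For normal measurements with $r$ components and linear means, $r+2$ replicates are necessary and sufficient for the worst-case risk to be finite on every design. With one more replicate, not knowing the covariances costs only a factor that depends on $r$.

We have not determined whether a logarithmic factor is needed when $m=r+2$, and we have not tried to make the constants small. The bounds concern the total weighted error, and do not compare each linear function of $\hat x$ with its own optimal variance. Linearity of the mean is used in the rank argument and in the symmetry of the predictions. It remains to find which of the nonlinear models in [3] admit similar bounds.
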